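# A local-to-global principle for random kernel matrices and the universality of the Dvoretzky–Milman distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lecué and Shang traced benign overfitting to a Dvoretzky–Milman theorem, which bounds the extreme eigenvalues of a Gram matrix minus a multiple of the identity. We treat this as one case of a general problem: locating the extreme eigenvalues of $(h(X_i,X_j))$ for $N$ i.i.d. points and an arbitrary symmetric square-integrable kernel, possibly indefinite.

We bound the largest eigenvalue, with high probability, by the largest eigenvalue among the principal submatrices of size $\exp(O((\log\log N)^2))$ of an explicit correction of the matrix. No logarithm or constant factor is lost. The error is an arbitrarily small fixed fraction of a scale determined by small subsamples and the integral operator. Under an $L_r$–$L_2$ equivalence with $r>4$ on the span of the kernel sections, we prove a matching lower bound.

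For random vectors with such marginals and concentrated weighted norms, this gives the Dvoretzky–Milman distortion of an ellipsoid to first order. It equals the Gaussian one for every covariance spectrum, without independence between coordinates. We also extend the Lecué–Shang risk bound, replacing the moment assumptions on the overfitting subspace by conditions on small subsamples.

## 1. Introduction

A linear predictor can interpolate noisy data and still generalize [4, 21]. Lecué and Shang [16] gave a geometrical explanation. On the subspace used to fit the noise, the Gram matrix is close to a multiple of the identity, so it acts as a ridge penalty on the other directions. For Gaussian data this is the Dvoretzky–Milman (DM) theorem. Universality of benign overfitting thus leads to a question about the matrix left after that multiple is removed.

That matrix is indefinite and, in the Dvoretzky regime, much smaller than the Gram matrix. First-order results on sample covariance matrices therefore do not determine its size. It is, however, a kernel matrix, and we will need no other structure.

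### 1.1 The random kernel matrix model

Let $X_1,\dots,X_N$ be i.i.d. copies of a point $X$ in a standard Borel space, with $N\ge3$, and set $\mu=N\cdot\mathrm{Law}(X)$. Let $h\in L_2(\mu\otimes\mu)$ be symmetric, with sections $h_x=h(x,\cdot)\in L_2(\mu)$, and let $d$ be a real measurable function. Define
$$H_{ij}=h(X_i,X_j)\ \ (i\ne j),\qquad H_{ii}=d(X_i),$$
$$(Tf)(x)=\langle h_x,f\rangle,\qquad W=\big(\langle h_{X_i},h_{X_j}\rangle\big)_{i,j}.$$
Inner products and norms of functions are those of $L_2(\mu)$. We put $\tau=\max(0,\sup\operatorname{spec}T)$. Results on $\lambda_{\min}(H)$ follow from results on $\lambda_{\max}(H)$ by changing the signs of $h$ and $d$.

### 1.2 The Dvoretzky–Milman problem for ellipsoids

Suppose $X\in\mathbb R^p$, and let $\Sigma=\mathbb EXX^\top$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_p>0$. Let $\mathbb X$ have rows $X_i^\top$. The choice $h(x,y)=\langle x,y\rangle$, $d(x)=\|x\|^2-\operatorname{Tr}\Sigma$ gives
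$$H=\mathbb X\mathbb X^\top-\operatorname{Tr}(\Sigma)I,\qquad W=N\,\mathbb X\Sigma\mathbb X^\top. \tag{1}$$
The nonzero eigenvalues of $T$ are the $N\sigma_j$. The matrices in (1) are the two that [16] has to control on the overfitting subspace.

### 1.3 Organization of the paper

Section 2 states two resolvent estimates and Section 3 explains their use. Section 4 contains the general upper bound, and Section 5 the lower bound and universality. Section 6 returns to benign overfitting. The proofs are in the appendices.

### 1.4 Notation

A vector is $m$-sparse if it has at most $m$ nonzero coordinates. For a symmetric matrix $A$, set
$$\lambda^{(m)}(A)=\max\{\langle c,Ac\rangle:\ \|c\|=1,\ c\text{ is }m\text{-sparse}\},\qquad \|A\|_{(m)}=\max_\pm\lambda^{(m)}(\pm A).$$
Both depend only on principal submatrices of size at most $m$. Scalars and functions are identified with multiplication operators. For $\delta\in(0,1)$ and a sufficiently large $C_\delta$ depending only on $\delta$, put
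$$q=q_\delta=\big\lceil\exp\big(C_\delta(\log\log N)^2\big)\big\rceil,\qquad \mathcal L_B=\{\|H\|_{(q)}\le B,\ \|W\|_{(q)}\le B^2\}.$$
Note that $q=N^{o(1)}$.

### 1.5 Two earlier results

The first is the anisotropic DM theorem of [16], which builds on [3]. It assumes that $X$ is symmetric, that $\|X\|$ concentrates, and that the marginals have about $\log N$ controlled moments. It gives constant distortion when $N\lesssim\operatorname{Tr}(\Sigma)/\sigma_1$. The moment assumptions were weakened in [11], and versions for $\ell_p$ norms appear in [1].

The second is the bound of Kaushik, Romberg and Muthukumar [12] for general kernel matrices. Their upper bound contains $\sqrt{\log N\;\mathbb E\|W\|}$, while their lower bound for centered kernels is of order $\mathbb E\|W\|^{1/2}$. Logarithms also occur in the general bounds for random principal submatrices [20].

Sharp results are known for more structured models. These include a fixed kernel [14], inner-product kernels of vectors with independent coordinates [10, 13], and Gram matrices with i.i.d. entries and $N=o(p)$ [9]. For dependent coordinates, [8, 22] assume concentration of projections or of quadratic forms. The sharp inequalities of [2, 7] concern sums of independent matrices, whereas a kernel matrix is a $U$-statistic of order two.

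### 1.6 Questions

- Which features of an arbitrary kernel and distribution control the extreme eigenvalues?
- When can the logarithms be removed, with the correct constants?
- Is the DM distortion itself universal, beyond the fact that it is small?

### 1.7 Our contribution

- For every kernel, we bound the edges of the spectrum using only $T$ and subsamples of size $q$ (Theorems 1 and 3). No positivity, smoothness or moment equivalence is assumed.
- With $r>4$ equivalent moments, we show that the bound is attained (Theorem 4).
- We deduce the exact DM distortion (Theorem 2), a bound for random induced subgraphs (Corollary 1), and a risk bound for interpolation and negative ridge (Theorem 5).

### 1.8 Our main result for arbitrary kernels

**Theorem 1.** *Let $\delta\in(0,1)$ and let $B>0$ satisfy $\|T\|\le B$. With probability at least $1-N^{-10}$, if $\mathcal L_B$ occurs, then*
$$\lambda_{\max}(H)\le\lambda^{(q)}(H)+2\|W\|_{(q)}^{1/2}+\tau+\delta B,$$
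*and moreover $\|H\|\le8B$ and $\|W\|\le8B^2$.*

None of the three coefficients can be lowered. This is shown respectively by diagonal matrices, by Theorem 2, and by constant kernels.

### 1.9 Our main result for ellipsoids

Here $N\to\infty$, and $p$ and the law of $X$ may depend on $N$ in any way. Put $B=\max\big(N\sigma_1,\sqrt{N\operatorname{Tr}\Sigma^2}\big)$.

**Theorem 2.** *Assume that:*

*(i) for fixed $r>4$ and $C_r$, $\|\langle X,v\rangle\|_{L_r}\le C_r\|\langle X,v\rangle\|_{L_2}$ for all $v$;*

*(ii) for each fixed integer $n\ge0$, $\max_iN^n|\langle X_i,\Sigma^nX_i\rangle-\operatorname{Tr}\Sigma^{n+1}|=o_{\mathbb P}(B^{n+1})$.*

*Then*
$$\lambda_{\max}(\mathbb X\mathbb X^\top)=\operatorname{Tr}\Sigma+\inf_{s>N\sigma_1}\Big(s+\sum_j\frac{N\sigma_j^2}{s-N\sigma_j}\Big)+o_{\mathbb P}(B),$$
$$\lambda_{\min}(\mathbb X\mathbb X^\top)=\operatorname{Tr}\Sigma-\inf_{s>0}\Big(s+\sum_j\frac{N\sigma_j^2}{s+N\sigma_j}\Big)+o_{\mathbb P}(B).$$
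*Both assumptions hold for every $\Sigma$ if $X=\Sigma^{1/2}Z$, where $Z$ has independent centered coordinates with variance one and uniformly bounded $r$-th moments.*

In particular, these are the Gaussian values. When $N\sigma_1^2=o(\operatorname{Tr}\Sigma^2)$, the cases $n\ge2$ of (ii) follow from $n=1$, and the conclusion gives
$$\Big\|\frac{\mathbb X\mathbb X^\top}{\operatorname{Tr}\Sigma}-I\Big\|=(2+o_{\mathbb P}(1))\frac{\sqrt{N\operatorname{Tr}\Sigma^2}}{\operatorname{Tr}\Sigma}.$$
The last ratio is the one that multiplies the noise level in the price of overfitting of [16].

## 2. Two properties of resolvents

A random finite family $S=(X_j)$ is *dominated by* a finite measure $\mu$ if, for every measurable $F\ge0$,
$$\mathbb E\sum_jF(X_j,S\setminus j)\le\mathbb E\int F(y,S)\,d\mu(y). \tag{2}$$
A Poisson process of intensity $\mu$ satisfies (2) with equality, by Mecke's formula [15, Theorem 4.1]. Keeping each point of a finite set independently with probability $\vartheta$ gives a family dominated by $\vartheta/(1-\vartheta)$ times the counting measure. We call an event *hereditary* if it is preserved when a point is deleted.

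Let $S$ be dominated by $\mu$, and let $\kappa$ be a symmetric kernel with sections in $L_2(\mu)$. Let $M$ have off-diagonal entries $-\kappa(X_i,X_j)$, with $M_{jj}$ a fixed function of $X_j$. Put $V=(\langle\kappa_{X_i},\kappa_{X_j}\rangle)_{i,j}$. When $M\succ0$, put $R=M^{-1}$ and $\Phi_m=\lambda^{(m)}(R)$. Finally, set
$$\ell=\lceil\log N\rceil,\qquad P=\ell^3,\qquad L=P^{26}.$$

**Proposition 1.** *For $N$ larger than an absolute constant, the following holds with probability at least $1-e^{-2P}$. If $|S|\le N$, $P^{-1}\preceq M\preceq P$ and $V\preceq P$, then for every $m$ and every $m$-sparse unit vector $c$,*
$$\|Rc\|^2\le\Phi_{Lm}\langle c,Rc\rangle+\Phi_1^2\langle Rc,VRc\rangle+P^{-1}. \tag{3}$$

The first term accounts for a few large coordinates of $Rc$. The second is what the other coordinates would contribute if the corresponding points were fresh.

**Proposition 2.** *Let $\gamma,\eta\in(0,1)$, $A\ge1$ and $N\ge N_0(\eta,A)$. The following holds with probability at least $1-N^{-20}$. If*
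$$|S|\le N,\quad P^{-1}\preceq M\preceq A,\quad V\preceq A,\quad\Phi_L\le\gamma,\quad\gamma^2V\preceq1-\eta+AM, \tag{4}$$
*then $\|R\|\le\ell^{5/2}$.*

## 3. The approach: a path that removes the delocalized coordinates

We join $z-H$ to a matrix with a large diagonal, by a path whose derivative after normalization is $-t^{-2}+V$. When $\langle c,Rc\rangle$ is differentiated along this path, the second term of (3) cancels. Only the sparse quantities $\Phi_m$ remain, and their initial values can be read from small submatrices.

Each use of (3) costs a factor $L$ in sparsity and moves $z$ a fixed fraction closer to a singularity. After $O(\log\log N)$ steps, $\|R\|$ is of order $P$ while $\Phi_L$ is still small. Proposition 2 excludes this.

Real resolvents were used as barriers in [5, 19, 8]. The path is inspired by the method of characteristics for random matrices (see [18]). The exponential weighting in Proposition 1 is a form of Herbst's argument [6].

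## 4. The main upper bound

A measurable function $s$ is *$(\delta,B)$-admissible* if $\delta B\le s\le B/\delta$ and $s-T\succeq\delta B$. For such a function, define
$$H^s=H+\operatorname{diag}(s(X_i))+\big(\langle h_{X_i},(s-T)^{-1}h_{X_j}\rangle\big)_{i,j}.$$

**Theorem 3.** *Let $\|T\|\le B$ and fix a $(\delta,B)$-admissible $s$. With probability at least $1-N^{-10}$, if $\mathcal L_B$ occurs, then*
$$\lambda_{\max}(H)\le\lambda^{(q)}(H^s)+\delta B. \tag{5}$$
*Theorems 1 and 3 also hold for any family of at most $N$ points dominated by a finite measure $\mu$.*

### 4.1 The size of the submatrices

Submatrices of size $o(\log N)$ would not suffice. Let $X$ be uniform on about $N/\log N$ cells, let $h(x,y)=\mathbf 1\{x=y\}/\log N$, and let $d=0$. The fullest cell holds $(e+o_{\mathbb P}(1))\log N$ points, so $\lambda_{\max}(H)\to e$. Yet for $s=2$ and $m=o(\log N)$, we have $\lambda^{(m)}(H^s)\to2$.

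### 4.2 Random induced subgraphs

**Corollary 1.** *Fix $\varepsilon>0$. Consider $\Delta$-regular graphs on $n\to\infty$ vertices whose nontrivial eigenvalues have modulus at most $\lambda$. Assume that any two distinct vertices have $\Delta^2/n\pm\Delta n^{-\varepsilon}$ common neighbors. Keep each vertex independently with probability $\vartheta\to0$, where $\vartheta\Delta\ge n^\varepsilon$. With probability tending to one, all eigenvalues of the induced subgraph except the largest have modulus at most*
$$(1+o(1))\big(2\sqrt{\vartheta\Delta}+\vartheta\lambda\big).$$

## 5. A matching lower bound and the universality of the edges

Let $\mathcal F$ be the closed span of the sections $h_x$. In this section we assume that, for some $r>4$,
$$\|f(X)\|_{L_r}\le C_r\|f(X)\|_{L_2}\qquad\text{for all }f\in\mathcal F. \tag{M}$$
By hypercontractivity, this holds for polynomial kernels of bounded degree under the Gaussian measure, or the uniform measure on a sphere or discrete cube.

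The diagonal entries of $H^s$ are the values at the sample points of
$$\psi_s(x)=d(x)+s(x)+\langle h_x,(s-T)^{-1}h_x\rangle.$$
Define
$$\Lambda(a)=\inf\{z:\ \mu\{\psi_s>z\}\le a\text{ for some }(\delta,B)\text{-admissible }s\}.$$
Here $a$ is the expected number of sample points allowed to exceed $z$. This is a kernel analogue of Lehner's formula for free operators [17].

**Theorem 4.** *Let $\delta,\eta\in(0,1/10]$ and $N\ge N_0(\delta,\eta,r,C_r)$. Assume (M), $\|T\|\le B$, and $\mu\{x:\max(|d(x)|,\|h_x\|)>B\}\le\eta$. With probability at least $1-4\eta$,*
$$\Lambda\big(2\eta^{-1}\delta^{-5}\big)-20\delta B\le\lambda_{\max}(H)\le\Lambda(\eta)+3\delta B.$$

The two values of $\Lambda$ differ only in allowing a bounded expected number of exceptional points. When all points look alike, only the eigenvalues $(\tau_j)$ of $T$ matter.

**Corollary 2.** *Consider a sequence of kernels with $d=0$, satisfying (M) with fixed constants. Put $B=2\max(\|T\|,\sqrt{\operatorname{Tr}T^2/N})$. Assume that, for each fixed integer $n\ge0$,*
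$$\max_i\big|\langle h_{X_i},T^nh_{X_i}\rangle-N^{-1}\operatorname{Tr}T^{n+2}\big|=o_{\mathbb P}(B^{n+2}).$$
*Then*
$$\lambda_{\max}(H)=\inf_{s>\tau}\Big(s+\frac1N\sum_j\frac{\tau_j^2}{s-\tau_j}\Big)+o_{\mathbb P}(B).$$

This formula covers semicircular edges, Marchenko–Pastur edges, and outliers created by isolated eigenvalues of $T$.

## 6. Benign overfitting from small subsamples

Let $y=\mathbb X\beta^*+\xi$, where $\xi$ is independent of $\mathbb X$ and has independent centered coordinates of variance $\sigma_\xi^2$. Split $\mathbb R^p$ into the span of the top $k$ eigenvectors of $\Sigma$ and its orthogonal complement, indicated by subscripts $1$ and $2$. Consider
$$\hat\beta=\mathbb X^\top(\mathbb X\mathbb X^\top+\lambda)^{-1}y,\qquad u=\lambda+\operatorname{Tr}\Sigma_2>0.$$
For $\lambda=0$, this is the minimum $\ell_2$-norm interpolant. Take $q=q_{1/2}$ and $c>0$, and let $\Omega$ be the event on which
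$$\|\mathbb X_2\mathbb X_2^\top-\operatorname{Tr}\Sigma_2\|_{(q)}\le\frac u{10},\qquad N\|\mathbb X_2\Sigma_2\mathbb X_2^\top\|_{(q)}\le\frac{u^2}{100},\qquad\mathbb X_1^\top\mathbb X_1\succeq cN\Sigma_1.$$

**Theorem 5.** *Assume $10N\sigma_{k+1}\le u$ and let $t\ge1$. With probability at least $\mathbb P(\Omega)-2N^{-10}-3t^{-2}$, we have $\|\Sigma^{1/2}(\hat\beta-\beta^*)\|\le C(c)\,t\,r^*$, where*
$$r^*=\max\Big\{\sigma_\xi\sqrt{\frac kN},\ \sigma_\xi\frac{\sqrt{N\operatorname{Tr}\Sigma_2^2}}u,\ \|\Sigma_2^{1/2}\beta_2^*\|,\ \frac uN\|\Sigma_1^{-1/2}\beta_1^*\|\Big\}.$$

For $\lambda=0$, this is the rate of [16]. Negative values of $\lambda$, studied in [21], remove part of the self-induced regularization. Under the assumptions of Theorem 2 on the second subspace, $u$ can be as small as a constant times $N\sigma_{k+1}+\sqrt{N\operatorname{Tr}\Sigma_2^2}$. The passage from spectral bounds to risk follows [16, 21].

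## 7. Conclusion

- For an arbitrary kernel, the operator $T$ and subsamples of size $q$ control the extreme eigenvalues, with sharp constants.
- Under the assumptions of Theorem 2, the DM distortion of an ellipsoid has its Gaussian value.
- The size $q$ is probably not optimal; we only show that order $\log N$ is necessary. The lower bound is proved under (M) only, and we obtain no information on fluctuations.

## Appendix A. Proofs of Propositions 1 and 2

Let $R^{(j)}$ be the resolvent of $S\setminus j$, padded with zeros, and let $\kappa_j=(\kappa(X_j,X_l))_{l\ne j}$. Block inversion gives
$$R=R^{(j)}+w_jw_j^\top,\qquad w_j=\frac{Re_j}{\sqrt{R_{jj}}}=\sqrt{R_{jj}}\,(e_j+R^{(j)}\kappa_j). \tag{6}$$
Thus upper bounds on $\Phi_m$ are hereditary. Also $1/R_{jj}\le M_{jj}$, and when $c_j=0$,
$$(Rc)_j=R_{jj}\langle\kappa_j,R^{(j)}c\rangle,\qquad\langle c,(R-R^{(j)})c\rangle=(Rc)_j^2/R_{jj}. \tag{7}$$

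### A.1 Proof of Proposition 1

Set $\theta=P^{-7}$ and $\varepsilon=P^{-12}$. Fix $m\le N$ and $\gamma,\Phi\in\theta\mathbb Z\cap[0,P]$. Let $\mathcal D$ be the hereditary event on which the hypotheses of the proposition hold, $\Phi_1\le\gamma$ and $\Phi_{Lm}\le\Phi$.

Let $\mathcal C(S)$ consist of the $m$-sparse vectors of norm at most one with entries in $(\theta/\sqrt m)\mathbb Z$. On $\mathcal D$ it has at most $N^{3m}$ elements.

Put $U=I-(1+\theta)\gamma^2V$ and $R_\varepsilon=(M-\varepsilon U)^{-1}$. On $\mathcal D$, we have $\|U\|\le2P^3$ and $(2P)^{-1}\preceq R_\varepsilon\preceq2P$. For $c\in\mathcal C(S)$, write $a=Rc$ and
$$Y_c=\langle a,Ua\rangle-\Phi\langle c,a\rangle,\qquad Z_c=\varepsilon^{-1}\langle c,(R_\varepsilon-R)c\rangle-\Phi\langle c,a\rangle-8P^{-3}.$$
Since $R_\varepsilon=R+\varepsilon RUR+\varepsilon^2RUR_\varepsilon UR$, we have $Y_c-8P^{-3}\le Z_c\le Y_c$.

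Let $J$ consist of the support of $c$ and the $(L-1)m$ indices where $|(R_\varepsilon c)_j|$ is largest. For $j\notin J$, applying (7) to $R_\varepsilon$ and to $R$ gives
$$Z_c(S)-Z_c(S\setminus j)\le\varepsilon^{-1}\,2P\,\frac{4P^2}{(L-1)m}.$$
With $\beta=mP^3$, it follows that $e^{\beta Z_c(S)}\le(1+\theta)e^{\beta Z_c(S\setminus j)}$.

Writing $a=R^{1/2}R^{1/2}c$ shows that $\sum_{j\in J}a_j^2\le\Phi\langle c,a\rangle$. By (7) again, on $\mathcal D$,
$$Y_ce^{\beta Z_c}\le(1+\theta)\gamma^2\Big[\sum_{j:\,c_j=0}\langle\kappa_j,R^{(j)}c\rangle^2e^{\beta Z_c(S\setminus j)}-\langle a,Va\rangle e^{\beta Z_c(S)}\Big].$$
Multiply by $\mathbf 1_{\mathcal D}$ and sum over $c$. The vectors with $c_j=0$ are exactly those of $\mathcal C(S\setminus j)$, and $\mathbf 1_{\mathcal D}(S)\le\mathbf 1_{\mathcal D}(S\setminus j)$. Moreover,
$$\int\Big(\sum_l\kappa(y,X_l)a_l\Big)^2d\mu(y)=\langle a,Va\rangle.$$
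Hence (2) yields $\mathbb E\,\mathbf 1_{\mathcal D}\sum_cZ_ce^{\beta Z_c}\le0$. As $xe^{\beta x}\ge-1/\beta$,
$$\mathbb P\big(\mathcal D,\ \max_cZ_c>1/(2P)\big)\le\frac{2P}\beta N^{3m}e^{-mP^2/2}\le e^{-P^2/3}.$$

A union bound over $m,\gamma,\Phi$ leaves a failure probability of at most $e^{-2P}$. To conclude, round $\Phi_1$ and $\Phi_{Lm}$ up to $\gamma$ and $\Phi$, and round the entries of $c$ toward zero. These roundings and the factor $1+\theta$ contribute $O(\theta P^5)=O(P^{-2})$. This proves (3). ∎

### A.2 Proof of Proposition 2

Let $\mathcal D$ be the hereditary event (4), and $\Omega_1$ the event of Proposition 1. On $\mathcal D\cap\Omega_1$, (3) gives
$$\|Re_j\|^2\le(1-\eta)\|Re_j\|^2+A+2.$$
Therefore $\|w_j\|^2\le K:=A(A+2)/\eta$.

For $Q\succeq0$ and any vector $w$,
$$\langle w,(Q+ww^\top)^\ell w\rangle\le\langle w,(Q+\|w\|^2)^\ell w\rangle. \tag{8}$$
Indeed, a word with $n$ factors $ww^\top$ contributes $\prod_{i=0}^n\langle w,Q^{n_i}w\rangle$, where $\sum n_i=\ell-n$. By Hölder's inequality, this is at most $\|w\|^{2n}\langle w,Q^{\ell-n}w\rangle$.

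By (6) and (8), on $\mathcal D\cap\Omega_1$,
$$(R^{\ell+2})_{jj}=R_{jj}\langle w_j,R^\ell w_j\rangle\le K^\ell+\gamma^2\big\langle\kappa_j,(R^{(j)})^2(R^{(j)}+K)^\ell\kappa_j\big\rangle.$$
Sum over $j$, then apply (2) and the last condition of (4):
$$\mathbb E\,\mathbf 1_{\mathcal D}\operatorname{Tr}R^{\ell+2}\le NP^{\ell+2}e^{-2P}+NK^\ell+\mathbb E\,\mathbf 1_{\mathcal D}\operatorname{Tr}\big[((1-\eta)R^2+AR)(R+K)^\ell\big].$$
For large $N$ and all $x\ge0$, considering $x\ge\ell^2$ and $x<\ell^2$ separately gives
$$((1-\eta)x^2+Ax)(x+K)^\ell\le(1-\eta/2)x^{\ell+2}+(2\ell^2)^{\ell+2}.$$
Thus $\mathbb E\,\mathbf 1_{\mathcal D}\operatorname{Tr}R^{\ell+2}\le(6N/\eta)(2\ell^2)^{\ell+2}$. By Markov's inequality,
$$\mathbb P(\mathcal D,\ \|R\|>\ell^{5/2})\le(6N/\eta)(2/\sqrt\ell)^{\ell+2}\le N^{-20}.\qquad∎$$

## Appendix B. Proofs of Theorems 1 and 3

We first prove (5) under global norm bounds, which are removed in B.5.

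**Proposition 3.** *Let $S$ be dominated by $\mu$, let $\|T\|\le B$, let $s$ be $(\delta,B)$-admissible, and let $N\ge N_0(\delta)$. With probability at least $1-N^{-19}$, the conditions $|S|\le N$, $\|H\|\le B$ and $\|W\|\le B^2$ imply (5).*

In B.1–B.4 we take $B=1$ and assume these three conditions. Constants $C$ depend only on $\delta$.

### B.1 The path

For $t\in[0,1]$, let $\Gamma_t=(s-(1-t)T)^{-1}$. Since $s-(1-t)T=ts+(1-t)(s-T)$, we have $0\preceq\Gamma_t\preceq1/\delta$. Direct computation gives
$$\frac d{dt}\big[(1-t)\Gamma_t\big]=-\Gamma_ts\Gamma_t,\qquad I+(1-t)T\Gamma_t=s\Gamma_t. \tag{9}$$
Put $D=\operatorname{diag}(s(X_i))$ and $W_t=(1-t)(\langle h_{X_i},\Gamma_th_{X_j}\rangle)_{i,j}$. Define
$$M(t,z)=D^{-1/2}\big[z+(t^{-1}-1)D-H-W_t\big]D^{-1/2}. \tag{10}$$
This matrix has the form of Section 2, with kernel
$$\kappa_t(x,y)=\frac{h(x,y)+(1-t)\langle h_x,\Gamma_th_y\rangle}{\sqrt{s(x)s(y)}}.$$
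By (9), $\kappa_t(x,\cdot)=\sqrt s\,\Gamma_th_x/\sqrt{s(x)}$. The associated matrix $V_t$ therefore satisfies
$$\partial_tM=-t^{-2}+V_t. \tag{11}$$

Set
$$t_0=\frac{\delta^6}{100},\qquad b=\frac{\delta^2}4,\qquad\eta=\frac{bt_0^2}4,\qquad g(t)=\frac1{t^{-1}+b(2-t)},\qquad\rho_0=\frac1{\delta g(t_0)}.$$
On $[t_0,1]$,
$$g'=g^2(t^{-2}+b),\qquad(1+\eta)g(t)\le(1-\eta)t. \tag{12}$$

### B.2 The stochastic event behind Proposition 3

On $[t_0/2,1]\times[-1,2/\delta+\rho_0+1]$, the matrices $M$, $V_t$ and their first two derivatives have norm at most $C$. Take a grid of mesh $P^{-8}$ in the part $t\ge t_0$ of this rectangle. At each grid point, apply Proposition 1, and apply Proposition 2 with $\gamma=(1-\eta)t$ and a constant $A=A(\delta)$ fixed in B.4. The total failure probability is at most $N^{-19}$. We work on the complementary event.

Where $M\succeq4/P$, moving to a neighboring grid point changes $R$ by at most $CP^{-6}$, and each term of (3) by at most $CP^{-3}$. So (3) holds at all such points with $t\ge t_0$, with error $2/P$.

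### B.3 Propagation of the sparse bounds

Let $z_0=\lambda^{(q)}(H^s)+\delta$, and suppose for a contradiction that $\lambda_{\max}(H)>z_0$. Then $|z_0|\le1$.

The matrix $E=D^{-1/2}(z_0-H^s)D^{-1/2}$ has norm at most $4/\delta^2$, and $\langle c,Ec\rangle\ge\delta^2$ for every $q$-sparse unit vector $c$. By (9), $W_t\preceq W_0$. Hence
$$M(t,z)\succeq t^{-1}+E\succ0\qquad(0<t\le t_0,\ z\ge z_0). \tag{13}$$
Expanding the inverse gives, for $z\ge z_0$,
$$\Phi_q(t_0,z)\le t_0-\delta^2t_0^2+32\delta^{-4}t_0^3<t_0-2bt_0^2\le g(t_0). \tag{14}$$

Define
$$z_1=\max_{t\in[t_0,1]}\lambda_{\max}\big(H+W_t-(t^{-1}-1)D\big),$$
and let $t_*$ attain the maximum. Then $z_0<z_1\le2/\delta$. At $z=z_1+\rho$, the bracket in (10) is at least $\rho$, so $M\succeq\delta\rho$. Put $\rho_*=4/(\delta P)$ and consider the statement
$$\mathsf S(m,\rho):\qquad\Phi_m(t,z_1+\rho)\le g(t)\quad\text{for all }t\in[t_0,1].$$
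It holds for every $m$ when $\rho=\rho_0$.

**Claim.** *If $m\le q$ and $\max(\rho_*,\rho/(1+\eta))\le\rho'\le\rho\le\rho_0$, then $\mathsf S(Lm,\rho)$ implies $\mathsf S(m,\rho')$.*

*Proof.* Work at $z=z_1+\rho'$. Since $M(t,z)\succeq M(t,z_1+\rho)/(1+\eta)$, we have
$$\Phi_1\le\Phi_{Lm}\le(1+\eta)g(t)\le t.$$
If the conclusion fails, then by (14) there is a first $t>t_0$ at which $\Phi_m=g$. Let $c$ attain $\Phi_m$ there, and put $\varphi=\langle c,Rc\rangle$. At that time $\varphi'\ge g'$. But (11), (3) and (12) give, for large $N$,
$$\varphi'=\frac{\|Rc\|^2-t^2\langle Rc,V_tRc\rangle}{t^2}\le\frac{(1+\eta)g^2+2/P}{t^2}<g^2(t^{-2}+b)=g'.\qquad∎$$

We reach $\rho_*$ from $\rho_0$ in $n\le C\log\log N$ steps. For $C_\delta$ large enough, $q\ge L^{n+1}$, and so $\mathsf S(L,\rho_*)$ holds.

### B.4 End of the proof of Proposition 3

At $(t_*,z_1+\rho_*)$, the bracket in (10) has smallest eigenvalue $\rho_*$. Hence $\|R\|\ge\delta/\rho_*=\delta^2P/4$. Take a neighboring grid point $(t,z)$ with $z\ge z_1+\rho_*$. There,
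$$M\succeq1/P,\qquad\|R\|\ge\delta^2P/8,\qquad\Phi_L\le(1-\eta)t=\gamma.$$

For $\varepsilon\le t_0/2$, we have $M(t-\varepsilon,z)\succeq0$, by (13) and the definition of $z_1$. Taylor's formula and (11) then give
$$V_t\preceq t^{-2}+C\varepsilon+\varepsilon^{-1}M(t,z).$$
Choose $\varepsilon=\varepsilon(\delta)$ with $C\varepsilon\le\eta$. Then $\gamma^2V_t\preceq1-\eta+\varepsilon^{-1}M$, so (4) holds for a suitable $A(\delta)$. Proposition 2 gives $\delta^2\ell^3/8\le\ell^{5/2}$, which is false for large $N$. ∎

### B.5 End of the proofs of Theorems 1 and 3

For $N<N_0(\delta)$, enlarge $C_\delta$ so that $q\ge N$. Both theorems are then trivial, since $H^s\succeq H$.

Otherwise, first let $S$ be a dominated family, take $B=1$, and work on $\mathcal L_1\cap\{|S|\le N\}$. There, $\|H\|,\|W\|\le N$.

The matrix $W$ is itself a kernel matrix. Its integral operator is $T^2$, and the Gram matrix of its sections is $(\langle h_{X_i},T^2h_{X_j}\rangle)\preceq W$. Apply Proposition 3 to it at every dyadic scale $B'\in[16,2N]$, with accuracy $1/10$ and $s=1+B'/10$. If $B'/2<\|W\|\le B'$, we obtain
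$$B'/2<2+10/B'+B'/5,$$
which is false. So $\|W\|\le8$. The same argument applied to $\pm H$ now gives $\|H\|\le8$. Proposition 3 at scale $8$ and accuracy $\delta/8$ yields (5).

For Theorem 1, put $\delta'=\delta/3$. Apply (5) with accuracy $\delta'$ to the constants $s=\tau+v$, for $v\in\delta'\mathbb Z\cap(0,1+\delta']$. We have
$$\lambda^{(q)}(H^s)\le\lambda^{(q)}(H)+\tau+v+\|W\|_{(q)}/v.$$
It remains to choose $v$ between $\|W\|_{(q)}^{1/2}$ and $\|W\|_{(q)}^{1/2}+\delta'$.

All these applications together fail with probability at most $N^{-18}$. An i.i.d. sample is a Poisson process of intensity $\mu$ conditioned on $|S|=N$, an event of probability at least $1/(3\sqrt N)$. This proves both theorems. ∎

*Proof of Corollary 1.* Take $N=n$, and let $h$ be the adjacency matrix with $\Delta/n$ subtracted from each entry, with $d(x)=h(x,x)$. Let $\mu$ be $\vartheta'=\vartheta/(1-\vartheta)$ times the counting measure. Then
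$$\|T\|\le\vartheta'\lambda,\qquad\|H\|_{(q)}\le q=o(\sqrt{\vartheta\Delta}),\qquad\|W\|_{(q)}\le\vartheta'\Delta(1+qn^{-\varepsilon}).$$
Apply Theorem 1 to $\pm H$ with $B=2\sqrt{\vartheta'\Delta}+\vartheta'\lambda$. The induced adjacency matrix is a positive rank-one perturbation of $H$, so interlacing concludes. ∎

## Appendix C. Proof of Theorem 4

Take $B=1$. The range of $T$ lies in $\mathcal F$. For $f\in\mathcal F$, (M) gives
$$\|f\|_{L_r(\mu)}\le C_rN^{1/r-1/2}\|f\|,\qquad\|f\|_{L_4(\mu)}\le\alpha\|f\|,\quad\alpha=C_rN^{-1/4}. \tag{15}$$
Call $x$ *regular* if $|d(x)|\le1$ and $\|h_x\|\le1$. All sample points are regular with probability at least $1-\eta$.

### C.1 The upper bound

Fix an admissible $s$ with $\mu\{\psi_s>\Lambda(\eta)+\delta\}\le\eta$. At a regular $x$, the off-diagonal kernels of $H$, $W$ and $H^s$ have sections $h_x$, $Th_x$ and $h_x+T(s-T)^{-1}h_x$. These belong to $\mathcal F$ and have norm at most $2/\delta$.

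By (15), the sum of the $r$-th powers of the absolute off-diagonal entries in regular rows has expectation $O(N^{2-r/2})$. Since $r>4$, all these entries are $o(1/q)$ with probability $1-o(1)$.

Now apply Theorems 1 and 3 at scale $2$ and accuracy $\delta/2$. The event
$$\Omega_0=\{\text{all points are regular},\ \|H\|\le16,\ \|W\|\le32\}$$
has probability at least $1-\eta-o(1)$. Outside a further event of probability $\eta+o(1)$, we have $\lambda_{\max}(H)\le\Lambda(\eta)+3\delta$.

### C.2 A conditioned Poisson process

Put $a_0=2\eta^{-1}\delta^{-5}$ and $z=\Lambda(a_0)-19\delta$. Suppose that the hereditary event
$$\mathcal D=\Omega_0\cap\{\lambda_{\max}(H)\le z-\delta\}$$
has probability at least $\eta$. We will derive $\Lambda(a_0)\le z+18\delta$, a contradiction that completes the proof. Note that $-1\le z\le4$, the upper bound coming from $s=2$.

Let $S$ be Poisson with intensity $\nu=\theta\mu$, where $\theta\in[1-2\delta,1-\delta]$. By heredity, $\mathbb P(S\in\mathcal D)\ge\eta/2$ for large $N$. Put $E_S=\{y:S\cup y\notin\mathcal D\}$. Differentiating the Poisson weights gives
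$$\frac d{d\theta}\mathbb P(S\in\mathcal D)=-\mathbb E\,\mathbf 1_{\mathcal D}\,\mu(E_S).$$
Write $\bar{\mathbb E}$ and $\bar{\mathbb P}$ for conditioning on $\mathcal D$. By the mean value theorem, we can choose $\theta$ so that $\bar{\mathbb E}\mu(E_S)\le2/(\delta\eta)$. Mecke's formula becomes
$$\bar{\mathbb E}\sum_jF(X_j,S\setminus j)=\bar{\mathbb E}\int_{y\notin E_S}F(y,S)\,d\nu(y). \tag{16}$$
In particular, the vector $f_S=(f(X_j))_j$ satisfies $\bar{\mathbb E}\|f_S\|^2\le\|f\|^2$.

If $u\in L_2(\mu)$ and $F_S\in\mathcal F$ depends on $S$, then (15), (16) and Hölder's inequality give
$$\bar{\mathbb E}\sum_ju(X_j)F_{S\setminus j}(X_j)=\bar{\mathbb E}\langle u,F_S\rangle_\nu+O\big(\alpha\|u\|(\bar{\mathbb E}\|F_S\|^2)^{1/2}\big). \tag{17}$$
Implicit constants depend only on $\delta$ and $\eta$.

### C.3 Construction of an admissible function

On $\mathcal D$, let $R=(z-H)^{-1}\preceq1/\delta$, and define
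$$\mathcal A(f,g)=\bar{\mathbb E}\langle f_S,Rg_S\rangle,\qquad G_Sf=f+\sum_l(Rf_S)_lh_{X_l},$$
$$s_S(x)=z-d(x)-\langle(h_x)_S,R(h_x)_S\rangle,\qquad\bar s(x)=\bar{\mathbb E}\big[s_S(x)\mathbf 1\{x\notin E_S\}\big].$$
Block inversion gives
$$1/R_{jj}=s_{S\setminus j}(X_j)\in[\delta,5],\qquad(Rf_S)_j=R_{jj}\,(G_{S\setminus j}f)(X_j).$$
In particular, $0\le\bar s\le5$.

Fix $u\in L_2(\mu)$ and $f\in\mathcal F$. Put $v_j=u(X_j)/R_{jj}$ and $f_0=\theta Tu$. Below, $\approx$ means equality up to $O(\alpha(\|u\|^2+\|f\|^2))$. By (17),
$$\bar{\mathbb E}\langle v,Rf_S\rangle\approx\langle u,f\rangle_\nu+\mathcal A(f_0,f). \tag{18}$$

Next we compute $\bar{\mathbb E}\langle v,Rv\rangle$. By (16), its diagonal part is $\langle u,\bar su\rangle_\nu$. For $i\ne j$, the $\{i,j\}$ block of $R$ is the inverse of
$$\begin{pmatrix}a&-Q_{ij}\\-Q_{ij}&a'\end{pmatrix},\qquad Q_{ij}=(G_{S\setminus\{i,j\}}h_{X_i})(X_j),\quad a,a'\ge\delta.$$
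Therefore
$$\frac{R_{ij}}{R_{ii}R_{jj}}=Q_{ij}-\frac{Q_{ij}^3}{aa'}.$$

The cubic terms are negligible. Indeed, $G_{S\setminus i}h_{X_i}$ lies in $\mathcal F$ and has norm $O(1)$ on $\mathcal D$. Applying (16) in $j$, then (15), gives
$$\bar{\mathbb E}\sum_{i\ne j}|u(X_i)u(X_j)||Q_{ij}|^3\le\bar{\mathbb E}\sum_iu(X_i)^2\int|G_{S\setminus i}h_{X_i}|^3d\mu=O(\alpha^2\|u\|^2).$$

For the linear terms, $\sum_{i\ne j}u(X_i)Q_{ij}=F_{S\setminus j}(X_j)$, where $F_S=\sum_l(Rv)_lh_{X_l}$. By (17), they contribute $\bar{\mathbb E}\langle v,R(f_0)_S\rangle$, up to the allowed error. Using (18) with $f_0$ in place of $f$, we obtain
$$\bar{\mathbb E}\langle v,Rv\rangle\approx\langle u,\bar su\rangle_\nu+\langle u,f_0\rangle_\nu+\mathcal A(f_0,f_0). \tag{19}$$

Take $f=g+f_0$ with $g\in\mathcal F$, and insert (18) and (19) into $\langle f_S-v,R(f_S-v)\rangle\ge0$. For large $N$,
$$2\langle u,g\rangle_\nu-\langle u,(\bar s+\delta-\theta T)u\rangle_\nu\le\mathcal A(g,g)+\delta\|g\|^2.$$
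Set $s=(\bar s+2\delta)/\theta$, so that $s\le\bar s+15\delta$. Taking $g=0$ shows that $s$ is admissible. Maximizing over $u$ gives
$$\langle g,(s-T)^{-1}g\rangle\le\mathcal A(g,g)+\delta\|g\|^2. \tag{20}$$

### C.4 End of the proof

By Markov's inequality, $\bar{\mathbb P}(x\in E_S)\le\delta^4$ outside a set of $\mu$-measure at most $a_0$. Every such $x$ is regular, and (16) gives $\bar{\mathbb E}\|(h_x)_S\|^4\le1+\alpha^4\le2$. By Cauchy–Schwarz,
$$d(x)+\bar s(x)+\mathcal A(h_x,h_x)=z-\bar{\mathbb E}\big[s_S(x)\mathbf 1\{x\in E_S\}\big]\le z+2\delta.$$
With (20) for $g=h_x$, this gives $\psi_s(x)\le z+18\delta$. Hence $\Lambda(a_0)\le z+18\delta$. ∎

## Appendix D. Proofs of Corollary 2 and Theorem 2

*Proof of Corollary 2.* Take $B=1$, fix $\delta,\eta\le1/10$, and let $F(s)$ be the function being minimized. For constants $s\in[\tau+\delta/2,1/\delta]$, the series
$$(s-T)^{-1}=\sum_{n\ge0}\frac{(T+1)^n}{(s+1)^{n+1}}$$
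converges at a geometric rate depending only on $\delta$. So there is a set $E_0$ with $\mu(E_0)\to0$ outside which $\|h_x\|\le1$ and $|\psi_s(x)-F(s)|\le\delta$ for all these constants. Since $F(2)\le3$ and $F(s+\delta)\le F(s)+\delta$, we get $\Lambda(\eta)\le\inf F+2\delta$.

Conversely, let $s$ be an admissible function with $\psi_s\le z$ outside a set $E_1$ of measure at most $a_0$. Put $E=E_0\cup E_1$, let $\Pi$ be multiplication by $\mathbf 1_{E^c}$, and let $s_1=\sup_{E^c}s$.

By (15), $\|T-\Pi T\Pi\|=o(1)$, and $\|h_x-\Pi h_x\|=o(1)$ uniformly in $x\notin E$. Since $s_1-\Pi T\Pi\succeq\delta$, we have $s_1\ge\tau+\delta/2$. Restricting the variational formula for the inverse to functions supported on $E^c$ gives, for $x\notin E$,
$$\langle h_x,(s-T)^{-1}h_x\rangle\ge\langle\Pi h_x,(s_1-\Pi T\Pi)^{-1}\Pi h_x\rangle\ge F(s_1)-s_1-\delta-o(1).$$
Choosing $x$ with $s(x)$ close to $s_1$ yields $z\ge\inf F-\delta-o(1)$. Apply Theorem 4 and let $\delta,\eta\to0$. ∎

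*Proof of Theorem 2.* By (ii) with $n=0$, the diagonal of the matrix $H$ in (1) is $o_{\mathbb P}(B)$. For $h(x,y)=\langle x,y\rangle$, the space $\mathcal F$ consists of linear forms, and
$$\langle h_x,T^nh_x\rangle=N^{n+1}\langle x,\Sigma^{n+1}x\rangle.$$
So Corollary 2 applies to $h$ and to $-h$.

If the coordinates of $Z$ are independent, Rosenthal's inequality gives (i). The deviation in (ii) has the form $\langle Z,AZ\rangle-\operatorname{Tr}A$, where $A=N^n\Sigma^{n+1}$ has Hilbert–Schmidt norm at most $B^{n+1}/\sqrt N$. Its $L_{r/2}$ norm is therefore $O(B^{n+1}/\sqrt N)$, by Rosenthal's inequality for the diagonal part and Burkholder's for the rest. Markov's inequality and a union bound give a failure probability $O(N^{1-r/4})\to0$. ∎

## Appendix E. Proof of Theorem 5

Apply Theorem 1 with both signs to (1) on the second subspace, with $B=u/10$ and $\delta=1/2$. On $\Omega$, outside an event of probability $2N^{-10}$, the matrix $K=\mathbb X_2\mathbb X_2^\top+\lambda$ satisfies
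$$u/2\preceq K\preceq2u,\qquad\|\Sigma_2^{1/2}\mathbb X_2^\top\|\le u/\sqrt N. \tag{21}$$
Let $\Pi$ project onto the range of $K^{-1/2}\mathbb X_1$, which has dimension at most $k$. By Markov's inequality, outside a further event of probability $3t^{-2}$,
$$\|\mathbb X_2\beta_2^*\|\le t\sqrt N\,r^*,\qquad\|\Pi K^{-1/2}\xi\|\le t\sqrt{2N/u}\;r^*,\qquad\|\Sigma_2^{1/2}\mathbb X_2^\top K^{-1}\xi\|\le2tr^*.$$

The definition of $\hat\beta$ gives $\hat\beta_i=\mathbb X_i^\top K^{-1}(y-\mathbb X_1\hat\beta_1)$ for $i=1,2$. Hence $v=\hat\beta_1-\beta_1^*$ satisfies
$$(I+\mathbb X_1^\top K^{-1}\mathbb X_1)v=\mathbb X_1^\top K^{-1}(\mathbb X_2\beta_2^*+\xi)-\beta_1^*.$$
Put $Q=\|K^{-1/2}\mathbb X_1v\|$, so that $Q\ge\sqrt{cN/(2u)}\,\|\Sigma_1^{1/2}v\|$. Taking the inner product of the last display with $v$ gives
$$Q\le\|K^{-1/2}\mathbb X_2\beta_2^*\|+\|\Pi K^{-1/2}\xi\|+\sqrt{\frac{2u}{cN}}\,\|\Sigma_1^{-1/2}\beta_1^*\|\le C(c)\,t\sqrt{N/u}\;r^*.$$
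This bounds $\|\Sigma_1^{1/2}v\|$. For the second component, (21) gives
$$\|\Sigma_2^{1/2}\hat\beta_2\|\le\sqrt{2u/N}\,\big(\|K^{-1/2}\mathbb X_2\beta_2^*\|+Q\big)+2tr^*\le C(c)\,t\,r^*.$$
Adding $\|\Sigma_2^{1/2}\beta_2^*\|\le r^*$ completes the proof. ∎

## References

1. R. Adamczak, G. Lecué, Z. Shang, M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.
2. A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.
3. D. Bartl, S. Mendelson. Random embeddings with an almost Gaussian distortion. *Adv. Math.* 400, 2022.
4. P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. *PNAS* 117, 2020.
5. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
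6. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
7. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34, 2024.
8. D. Chafaï, K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170, 2018.
9. B. Chen, G. Pan. Convergence of the largest eigenvalue of normalized sample covariance matrices when $p$ and $n$ both tend to infinity with their ratio converging to zero. *Bernoulli* 18, 2012.
10. Z. Fan, A. Montanari. The spectral norm of random inner-product kernel matrices. *Probab. Theory Related Fields* 173, 2019.
11. G. Gavrilopoulos, G. Lecué, Z. Shang. A geometrical analysis of kernel ridge regression and its applications. arXiv:2404.07709.
12. C. Kaushik, J. Romberg, V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.
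13. D. Kogan, S. Nandy, J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. Preprint, 2024.
14. V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 2000.
15. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
16. G. Lecué, Z. Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. arXiv:2203.05873.
17. F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.
18. P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24, 2019.
19. N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.
20. J. Tropp. Norms of random submatrices and sparse approximation. *C. R. Math.* 346, 2008.
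21. A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *J. Mach. Learn. Res.* 24, 2023.
22. Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy–Widom fluctuations at a random edge. arXiv:2612.24223.
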